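# Data-driven Positive-real and Bounded-real Balanced Truncation of Stable Systems without a Passivity Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Positive-real and bounded-real balanced truncation can be approximated from samples of the transfer function on the imaginary axis. The available implementations place strictness conditions on the feedthrough matrix, and their guarantees concern an intermediate interpolant. They do not show that the truncated model is passive or that it is close to the intrusive one.

This paper proves such guarantees for every stable rational positive-real or bounded-real system, with no strictness condition. The method uses noisy samples at $v$ prescribed frequencies and at infinity. It also needs prior bounds on the poles, the gain, and the noise, which give a bound $\delta$ on the interpolation error. For every $v$ and every reduced order, the reduced model is stable and passive. One setting of the tuning parameter attains the intrusive error bound up to $4\sqrt{vm\delta}+4\delta$, where $m$ is the number of inputs. In the positive-real case this error is measured after a Cayley transform.

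If the truncation does not split a multiple characteristic value, a second setting reproduces the intrusive model with error $O(v\delta^\kappa)$ once this quantity is small. Here $\kappa=1/(2q)$ if the highest order of a spectral zero on the extended imaginary axis is $2q$, and $\kappa=1$ if there is none. Under bounded noise, no estimator has a better exponent for the full set of characteristic values. The same holds for the reduced model in a class of scalar systems that includes every $q\ge1$. The convergence result extends to LQG, $\mathcal H_\infty$ (with $\gamma\ge1$), and stochastic balancing.

**Keywords:** Balanced truncation, Data-driven, Lur'e equations, Non-intrusive, Passivity

## 1 Introduction

Model order reduction replaces a large dynamical system by a reduced-order model (ROM) with nearly the same input-output behavior. Balanced truncation (BT) does this while retaining stability and providing an error bound (Moore 1981). Positive-real BT (PRBT) and bounded-real BT (BRBT) retain passivity as well (Desai and Pal 1984; Opdenacker and Jonckheere 1988). Other members of the family are LQGBT (Jonckheere and Silverman 1983), $\mathcal H_\infty$BT (Mustafa and Glover 1991), balanced stochastic truncation (BST), and self-weighted BT (SWBT) (Zhou 1995).

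These methods are intrusive, since they work with a state-space realization. Gosea et al. (2022) obtained a non-intrusive form of BT by quadrature. Its extension to PRBT, BRBT, and BST needs samples of spectral factors (Reiter et al. 2025).

Zulfiqar et al. (2025) removed that need by means of rational interpolation. With samples in the right half-plane, they construct passive interpolants whose Gramians are those of the Alternating Direction Implicit (ADI) method. With samples on the imaginary axis, they show that lightly damped interpolants give solvable and nearly block-diagonal Riccati equations. Zulfiqar (2026a, b) develops this framework further. For standard BT, the effect of approximate Gramians on the ROM is analyzed by Zhang and Li (2024) and Reis (2026).

Two difficulties remain for PRBT and BRBT. First, to our knowledge, none of these works proves passivity or an error bound for the truncated data-driven model. Second, the Riccati formulation requires strict passivity. It excludes every positive-real system with $D=0$, and every system that is lossless at some frequency. The usual remedy is to add a small artificial feedthrough. Breiten and Unger (2022) note that the resulting Gramians converge, but that no rates or error estimates are available.

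In this work, we keep the interpolant of Zulfiqar et al. (2025), change its free parameter, and add a calibrated amount of loss before balancing. For stable passive systems with a known bound on the interpolation error, we prove the following.

1. The final ROM is stable and passive. It satisfies the intrusive error bound up to an explicit term that involves neither the order of the system nor its passivity margin (Theorem 3).
2. Regularized Gramians converge at an exactly determined rate (Proposition 4). If the characteristic values have a gap at the truncation order, the ROM converges to the intrusive one with the same exponent (Theorem 5).
3. Under bounded noise, the characteristic values above a chosen threshold are nearly optimal for each individual system (Theorem 6). The exponent for the ROM is optimal in a class of scalar systems (Theorem 7).
4. On a family of second-order systems, the ADI-based characteristic values have worst-case error at least $1/(2+\pi v)$ for any $v$ fixed shifts. The proposed values converge exponentially on that family (Proposition 9).

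Section 2 collects the background. Section 3 treats PRBT and BRBT, and Section 4 treats the other variants. Section 5 gives two analytical examples, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

Let $G(s)=C(sI-A)^{-1}B+D$ be real, stable, and minimal, of order $n\ge1$, with $m$ inputs and $p$ outputs. Write $H=G-D$. The symbol $\|\cdot\|_\infty$ denotes the $\mathcal H_\infty$ norm. The notation $f\asymp g$ means that $f/g$ stays between two positive constants.

### 2.1 PRBT and BRBT without Strictness (Willems 1972; Guiver and Opmeer 2013)

The system is positive-real if $G+G^*\ge0$ on the imaginary axis, and bounded-real if $\|G\|_\infty\le1$. We call it *passive* in either case. It is *strictly* passive if the inequality is strict at all frequencies, including infinity.

For positive-real $G$, the inequality
$$
\mathcal K(X):=\begin{bmatrix}-A^TX-XA& C^T-XB\\ C-B^TX& D+D^T\end{bmatrix}\ge0 \tag{1}
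$$
has a least solution $Q>0$ and a greatest solution $P^{-1}$. In the strict case, $P$ and $Q$ are the stabilizing solutions of the positive-real Riccati equations. The *characteristic values* are $\xi_k=\sqrt{\lambda_k(PQ)}\le1$, in decreasing order, with $\xi_k=0$ for $k>n$. If $\xi_r>\xi_{r+1}$, balancing $P$ and $Q$ and keeping $r$ states gives the intrusive ROM $G_r$. BRBT is defined in the same way, with supply rate $|u|^2-|y|^2$ in place of $2u^Ty$.

We use two known facts.

**(F1)** If $A$ is Hurwitz and (1) is solvable, its least solution satisfies $\mathcal K(Q)=[L\ \ J]^T[L\ \ J]$, where $F(s)=J+L(sI-A)^{-1}B$ has full row rank for $\operatorname{Re}s>0$. Moreover, $F^*F=G+G^*$ on the axis. Minimality is not required (Reis et al. 2015).

**(F2)** If $\xi_r>\xi_{r+1}$, then $G_r$ is passive and its state matrix is Hurwitz. The distance $d(G,G_r)$ is at most twice the sum of the distinct discarded characteristic values (Pernebo and Silverman 1982; Opdenacker and Jonckheere 1988; Guiver and Opmeer 2013).

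Here $d(G,G')=\|G-G'\|_\infty$ in the bounded-real case. In the positive-real case, $d$ is the $\mathcal H_\infty$ distance between the Cayley transforms $(I-G)(I+G)^{-1}$. For passive systems, $d(G,G')\le2\|G-G'\|_\infty$ in both cases.

To treat the two methods together, define a positive-real function $Z$ and a system $G^{(t)}$ with *added loss* $t\ge0$:
$$
\begin{aligned}
&\text{PRBT:}&& Z=G, && G^{(t)}=G+tI,\\
&\text{BRBT:}&& Z=\begin{bmatrix}I&0\\2G&I\end{bmatrix}, && G^{(t)}=G/(1+t).
\end{aligned}\tag{2}
$$
In the second case, minimizing the supply rate of $Z$ over its second input gives $2(|u|^2-|y|^2)$. BRBT of $G$ and PRBT of $Z$ therefore have the same characteristic values and the same projection. In both cases $G^{(t)}$ corresponds to a positive multiple of $Z+tI$, and $\|G^{(t)}-G\|_\infty\le t$.

### 2.2 Operator Form of the Gramians (Massoudi et al. 2017)

For a stable realization $(A,B,C)$ of a function $Z$, define
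$$
\mathcal Ru=\int_{-\infty}^0e^{-A\theta}Bu(\theta)\,d\theta,\qquad (\mathcal Ox)(\theta)=Ce^{A\theta}x\quad(\theta>0).
$$
The Hankel operator satisfies $\|\mathcal{OR}\|\le\|Z\|_\infty$. Given bounded self-adjoint *weights* $T_-$ and $T_+$, put
$$
P(t)=\mathcal R(T_-+2tI)^{-1}\mathcal R^*,\qquad Q(t)=\mathcal O^*(T_++2tI)^{-1}\mathcal O, \tag{3}
$$
whenever $T_\pm+2tI$ are coercive. The numbers $\xi_k(t)=\sqrt{\lambda_k(P(t)Q(t))}$ are the singular values of
$$
(T_++2tI)^{-1/2}\,\mathcal{OR}\,(T_-+2tI)^{-1/2}. \tag{4}
$$
Truncation uses the spectral projector of $P(t)Q(t)$ for its $r$ largest eigenvalues. The reduced matrices can be written in terms of the singular vectors of (4) and the operators $\mathcal OA\mathcal R$, $\mathcal OB$, and $C\mathcal R$. These operators depend only on the impulse response. Hence any stable realization, minimal or not, gives the same values and the same reduced transfer function.

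Let $\mathcal Z$ be the input-output operator of $Z$ on $L^2(\mathbb R)$, and let $\mathcal Z_\pm$ be its compressions to the two half-lines. PRBT corresponds to $T_\pm=\mathcal Z_\pm+\mathcal Z_\pm^*$. Indeed, with $y=\mathcal Ox+\mathcal Z_+u$, completing the square gives
$$
x^TQ(t)x=\max_u\big\{-2\langle u,y\rangle-2t\|u\|^2\big\}, \tag{5}
$$
which is the available storage of $Z+tI$. The formula for $P(t)$ is the dual one. Thus $\xi_k(t)=\xi_k(G^{(t)})$. As $t\downarrow0$, the matrices $P(t)$ and $Q(t)$ increase to the Gramians $P(0)$ and $Q(0)$ of $Z$.

### 2.3 Projection-based Interpolants (Zulfiqar et al. 2025)

Let $Y_i$ and $Y_\infty$ be measurements of $G(j\omega_i)$ and $D$. We assume that they are conjugate-symmetric and that each has error at most $\delta_0$ in the spectral norm. Set
$$
S_v=\operatorname{diag}(j\omega_1,\dots,j\omega_v)\otimes I_m,\qquad L_v=[1,\dots,1]\otimes I_m,\qquad \zeta=[\zeta_1,\dots,\zeta_v]^T\otimes I_m .
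$$
For distinct $\omega_i$ and nonzero $\zeta_i$, the function
$$
\hat G(s)=[\,Y_1-Y_\infty,\ \dots,\ Y_v-Y_\infty\,]\,(sI-S_v+\zeta L_v)^{-1}\zeta+Y_\infty \tag{6}
$$
interpolates the data. Zulfiqar et al. take every $\zeta_i$ close to a small number $\epsilon$. The theorem in their Section 4.2 describes the projected Riccati solution up to $O(\epsilon^2)$. It does not compare this solution with a Gramian of $G$.

## 3 Data-driven Regularized Approximations of PRBT and BRBT

Without a passivity margin, even an accurate and passive fit can lead to the wrong ROM.

**Illustrative Example.** Let
$$
G=\operatorname{diag}\Big(1+\frac1{s+1},\,0\Big),\qquad G'=\operatorname{diag}\Big(1+\frac1{s+1},\,\frac{\delta}{s+1}\Big).
$$
Both are positive-real, and $\|G-G'\|_\infty=\delta$. The first channel has characteristic value $3-2\sqrt2$. For the second channel of $G'$, inequality (1) forces $XB=C^T$, so its characteristic value is $1$ for every $\delta>0$. First-order PRBT of $G'$ therefore discards the only state of $G$, and its $\mathcal H_\infty$ error is $1$ for all $\delta\le1$.

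This section shows that adding a loss of about $\delta/\tau$ pushes every such spurious value below $\tau$.

### 3.1 Choice of the Frequencies and the Free Parameter

Choose $\alpha_1,\dots,\alpha_v$ in the open right half-plane, closed under conjugation, and put
$$
b(s)=\prod_{i=1}^v\frac{s-\bar\alpha_i}{s+\alpha_i},\qquad \psi(\omega)=\sum_{i=1}^v\frac{2\operatorname{Re}\alpha_i}{|j\omega+\alpha_i|^2}.
$$
We define the frequencies and the free parameter by
$$
b(j\omega_i)=-1,\qquad \zeta_i=2/\psi(\omega_i). \tag{7}
$$
Such nodes and weights go back to Clark (1972); see also Eisner and Pap (2014). Reducing a fixed-pole fit is likewise a classical strategy (Gu et al. 1989).

The prior information is a contour $\Gamma$ in the open left half-plane that encloses the poles of $G$, together with a number
$$
M\ge\frac1{2\pi}\oint_\Gamma\frac{\|H(\lambda)\|}{|\operatorname{Re}\lambda|}\,|d\lambda| .
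$$
Let $\varrho=\max_\Gamma1/|b|$, which is less than $1$.

**Proposition 1.** *Equation (7) defines $v$ distinct frequencies, and the following properties hold.*

1. *The matrix $S_v-\zeta L_v$ has the eigenvalues $-\alpha_i$, each repeated $m$ times.*
2. *Let $l_i(s)=\dfrac{\zeta_i(1+b(s))}{2(s-j\omega_i)}$ and $\mathcal L=\sup_\omega\sum_i|l_i(j\omega)|$. Then*
$$
\|G-\hat G\|_\infty\le\delta:=\frac{2M\varrho}{1-\varrho}+(1+2\mathcal L)\,\delta_0 . \tag{8}
$$
3. *If all $\alpha_i$ equal $a>0$, then*
$$
\omega_i=a\cot\frac{(2i-1)\pi}{2v},\qquad \zeta_i=\frac{a^2+\omega_i^2}{av},\qquad \mathcal L\le6+2\log v,
$$
*and $\varrho=\rho^v$ with $\rho=\max_\Gamma|\lambda+a|/|\lambda-a|<1$.*

*Proof.* See Appendix A. ∎

### 3.2 Passivity and Error Bound

The method has one tuning parameter, a threshold $\tau>0$.

**Algorithm.**

1. Form the interpolant (6) with the choice (7), and take a real minimal realization of it.
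2. Set $\eta=(1+1/\tau)\delta$ and form $\hat G^{(\eta)}$ as in (2).
3. Solve the two Riccati equations of $\hat G^{(\eta)}$, which have size at most $vm$. Let $\hat\xi_k$ be the characteristic values.
4. Balance, and truncate at the largest $r'\le r$ with $\hat\xi_{r'}>\hat\xi_{r'+1}$, where $\hat\xi_0=\infty$. Call the result $\hat G_r$.

The analysis rests on a comparison principle, which we state for general weights. Let $Z$ and $\hat Z$ be stable, with weights $T_\pm\ge0$ and $\hat T_\pm$, such that
$$
\|\hat Z-Z\|_\infty\le2\delta,\qquad \|\hat T_\pm-T_\pm\|\le2\delta. \tag{9}
$$
Choose a minimal realization $(A_E,B_E,C_E)$ of $E=\hat Z-Z$ with $\mathcal R_E\mathcal R_E^*=2\delta I$. Since $\|\mathcal O_E\mathcal R_E\|\le2\delta$, we also have $\mathcal O_E^*\mathcal O_E\le2\delta I$. The *joint realization* of $\hat Z$ is
$$
\begin{bmatrix}A&0\\0&A_E\end{bmatrix},\qquad \begin{bmatrix}B\\B_E\end{bmatrix},\qquad [\,C\ \ C_E\,], \tag{10}
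$$
where $(A,B,C)$ realizes $Z$. It is used only in the proofs.

**Proposition 2.** *Assume (9), and assume that the limits $P(0)$ and $Q(0)$ are finite. Let $\hat P$, $\hat Q$, and $\hat\xi_k$ be the quantities (3)–(4) for $\hat Z$ at $t=\eta=(1+1/\tau)\delta$, in the realization (10). Then:*

1. *$\hat P\le\operatorname{blkdiag}(P(0),\tau I)$ and $\hat P_{11}\ge P(2\eta)$. The same inequalities hold for $\hat Q$ and $Q$.*
2. *$\xi_k(2\eta)\le\max(\hat\xi_k,\tau)\le\max(\xi_k(0),\tau)$ for every $k$.*

*Proof.* By (9) and the definition of $\eta$,
$$
T_\pm+\tfrac{2\delta}\tau I\ \le\ \hat T_\pm+2\eta I\ \le\ T_\pm+4\eta I-\tfrac{2\delta}{\tau}I. \tag{11}
$$
For a coercive operator $S$ and a number $c>0$,
$$
\begin{aligned}
\langle(S+cI)^{-1}(f+g),f+g\rangle
&=\max_u\big\{2\langle f+g,u\rangle-\langle Su,u\rangle-c\|u\|^2\big\}\\
&\le\langle S^{-1}f,f\rangle+\|g\|^2/c .
\end{aligned}\tag{12}
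$$
Take $f=\mathcal R^*x$, $g=\mathcal R_E^*x_E$, $S=T_-+2tI$, and $c=2\delta/\tau-2t$, and let $t\downarrow0$. The left inequality in (11) then bounds the quadratic form of $\hat P$ at $(x,x_E)$ by $x^TP(0)x+\tau|x_E|^2$. The right inequality gives
$$
\hat P_{11}=\mathcal R(\hat T_-+2\eta I)^{-1}\mathcal R^*\ge P(2\eta).
$$
The argument for $\hat Q$ is the same. This proves Part 1.

The eigenvalues of a product of two positive semidefinite matrices are monotone in each factor. Hence $\hat\xi_k$ is at most the $k$-th largest number in the list $\xi_1(0),\dots,\xi_n(0),\tau,\tau,\dots$, and so $\hat\xi_k\le\max(\xi_k(0),\tau)$.

Now exchange the roles of the two functions by writing $Z=\hat Z-E$. Apply (12) with $S=\hat T_\pm+2\eta I$ and $c=2\delta/\tau$, and use the right inequality in (11). The same reasoning gives $\xi_k(2\eta)\le\max(\hat\xi_k,\tau)$. ∎

Characteristic values can be read as canonical correlations (Desai and Pal 1984). In that reading, the maximum in Part 2 resembles the behavior of maximal correlation for independent pairs of random variables (Witsenhausen 1975).

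**Theorem 3.** *Let $G$ be stable and positive-real, or stable and bounded-real. Let $\delta>0$ satisfy $\|G-\hat G\|_\infty\le\delta$. Then the following statements hold for all $v$, $r$, and $\tau>0$.*

1. *The Riccati equations in Step 3 have positive-definite stabilizing solutions. The ROM $\hat G_r$ is stable, and it is positive-real or bounded-real, respectively.*
2. *For every $k$,*
$$
\xi_k(G^{(2\eta)})\le\max(\hat\xi_k,\tau)\le\max(\xi_k(G),\tau). \tag{13}
$$
3. *The error satisfies $d(G,\hat G_r)\le2\sum_{k>r}\xi_k(G)+2vm\tau+2\delta/\tau+4\delta$. In particular, $\tau=\sqrt{\delta/(vm)}$ gives*
$$
d(G,\hat G_r)\le2\sum_{k>r}\xi_k(G)+4\sqrt{vm\delta}+4\delta. \tag{14}
$$

*Proof.* Build $Z$ and $\hat Z$ from $G$ and $\hat G$ by (2). In both cases $E=\hat Z-Z$ and $E+E^*$ have norm at most $2\delta$ on the axis, so (9) holds.

1. On the extended axis, $\hat Z+\hat Z^*+2\eta I\ge(2\delta/\tau)I$. Thus $\hat G^{(\eta)}$ is strictly passive, its Riccati equations have the stated solutions, and (F2) applies.
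2. This is Part 2 of Proposition 2.
3. Every nonzero value discarded in Step 4 occurs among $\hat\xi_{r+1},\dots,\hat\xi_{vm}$. By (F2) and (13),
$$
d(\hat G^{(\eta)},\hat G_r)\le2\sum_{k>r}\xi_k(G)+2vm\tau .
$$
Also $\|G-\hat G^{(\eta)}\|_\infty\le\eta+\delta$, so $d(G,\hat G^{(\eta)})\le2\delta/\tau+4\delta$. The triangle inequality completes the proof. ∎

With exact data and equal $\alpha_i$, the excess term in (14) is $O(\sqrt v\,\rho^{v/2})$. The constant depends only on $m$, $M$, and $\rho$. By (13), every computed value above $\tau$ is a certified lower bound on the true one.

**Remark 1.** The Cayley transform of any rational positive-real function is stable, proper, and bounded-real. Positive-real systems with poles on the axis or at infinity can therefore be handled by applying the bounded-real version to samples of their Cayley transform.

### 3.3 Convergence to the Intrusive ROM

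Let $\Phi=Z+Z^*$ have normal rank $k_0$, and let $\varphi(\omega)$ be the $k_0$-th largest eigenvalue of $\Phi(j\omega)$. We say that $\varphi$ has a zero of order $k$ at $\omega_0$ if $\varphi\asymp|\omega-\omega_0|^k$ nearby. A zero of order $k$ at infinity means $\varphi\asymp|\omega|^{-k}$. Appendix B shows that there are finitely many such zeros and that their orders are even.

Let $2q$ be the highest order, with $q=0$ if there is no zero, and put
$$
\kappa=\begin{cases}1,&q=0,\\ 1/(2q),&q\ge1.\end{cases} \tag{15}
$$

**Proposition 4.** *For every stable nonconstant rational positive-real $Z$, as $t\downarrow0$,*
$$
\|P(0)-P(t)\|\asymp t^\kappa,\qquad \|Q(0)-Q(t)\|\asymp t^\kappa .
$$

*Proof.* See Appendix B. ∎

Fractional powers of this kind are familiar from cheap control (Francis 1979), and related perturbations of Hamiltonian matrices are studied by Mehrmann and Xu (2023). The proof given here covers finite zeros, infinite zeros, and rank-deficient $\Phi$ together.

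**Theorem 5.** *In the setting of Theorem 3, suppose that $\xi_r(G)>\xi_{r+1}(G)$, and fix $0<\tau_0<\xi_r(G)$. Let $\Lambda=1+\sum_i|\alpha_i|$. There are constants $c_0,K>0$, depending only on $G$, $r$, and $\tau_0$, with the following property. If $\tau\le\tau_0$ and $\Lambda\eta^\kappa\le c_0$, then $\hat G_r$ has $r$ states and*
$$
\|\hat G_r-G_r\|_\infty\le K\Lambda\,\eta^\kappa . \tag{16}
$$

*Proof.* See Appendix C. ∎

The algorithm does not need to know $q$. For equal $\alpha_i$ and a fixed $\tau<\xi_r(G)$, the bound is $O(v\delta^\kappa)$. With exact data this is $O(v\rho^{\kappa v})$. With noisy data and $v=\lceil\log\delta_0/\log\rho\rceil$, it is $O(\delta_0^\kappa\log^2(1/\delta_0))$. The choice of $\tau$ used in (14) also gives convergence, with half the exponent.

### 3.4 Optimality under Bounded Noise

An *estimator* is any deterministic rule that receives samples with errors at most $\delta_0$. It may use any number of points in the closed right half-plane, including infinity. For positive estimates $x_1,\dots,x_r$ of the characteristic values, define
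$$
\operatorname{err}(x,G)=\sum_{k\le r}\Big|\log\frac{x_k}{\xi_k(G)}\Big|,\qquad \ell_r(t)=\sum_{k\le r}\log\frac{\xi_k(0)}{\xi_k(t)} .
$$
The system $G^{(2\delta_0)}$ is passive, has the same poles as $G$, and satisfies the same prior bound $M$.

**Theorem 6.** *Let $G$ be stable and passive, let $\delta_0>0$ and $\tau\le\xi_r(G)$, and take $\delta$ from (8). Let $\mathcal E$ be the supremum, over the admissible noise, of the error at $G$ of the estimates $x_k=\max(\hat\xi_k,\tau)$. Then:*

1. *$\mathcal E\le\ell_r(2\eta)$.*
2. *On one of the systems $G$ and $G^{(2\delta_0)}$, and for some admissible noise, every estimator has error at least*
$$
\tfrac12\ell_r(2\delta_0)\ \ge\ \frac{\delta_0}{2\eta}\,\mathcal E .
$$
3. *As $t\downarrow0$, $\ell_r(t)\le\ell_n(t)\asymp t^\kappa$.*

*Proof.* By (13), $\xi_k(2\eta)\le x_k\le\xi_k(0)$ for $k\le r$. This gives Part 1.

The samples of $\frac12(G+G^{(2\delta_0)})$ are admissible data for both systems. On these data the two errors of any estimator sum to at least $\ell_r(2\delta_0)$.

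It remains to compare $\ell_r(2\delta_0)$ with $\ell_r(2\eta)$. The variational formula for a product of singular values of (4) gives
$$
\prod_{k\le r}\xi_k(t)^2=\max_{U,Y}\frac{|\det(Y^*\mathcal{OR}\,U)|^2}{\det\big(U^*(T_-+2tI)U\big)\,\det\big(Y^*(T_++2tI)Y\big)},
$$
where $U$ and $Y$ range over injective maps from $\mathbb R^r$ into the two $L^2$ spaces. Since $\log\det$ is concave, the logarithm of each nonzero quotient is convex in $t$. The same is then true of the maximum. Hence $\ell_r$ is concave with $\ell_r(0)=0$. As $\eta\ge\delta_0$, it follows that $\ell_r(2\eta)\le(\eta/\delta_0)\,\ell_r(2\delta_0)$. This proves Part 2.

Finally,
$$
2\ell_n(t)=\log\frac{\det P(0)}{\det P(t)}+\log\frac{\det Q(0)}{\det Q(t)} .
$$
Since $P(t)\le P(0)$ and $Q(t)\le Q(0)$, Part 3 follows from Proposition 4. ∎

Suppose the $\alpha_i$ are equal and $v$ is large enough that the first term in (8) is at most $\delta_0$. The factor $2\eta/\delta_0$ lost against the best estimator is then at most $2(1+1/\tau)(14+4\log v)$. This bound is not asymptotic, and it involves neither $n$ nor the passivity margin.

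The next theorem gives a lower bound for the ROM itself.

**Theorem 7.** *Let $G$ be scalar, stable, and positive-real, with $n\ge2$, $q\ge1$, $G(0)>0$, and $\xi_{n-1}>\xi_n$. Let $r=n-1$. There is $c>0$ such that, for all small $\delta_0$, every estimator of the order-$r$ PRBT model has $\mathcal H_\infty$ error at least $c\,\delta_0^{1/(2q)}$ on $G$ or on $G^{(2\delta_0)}$, for some admissible noise.*

*Proof.* See Appendix D. ∎

Example 1 in Section 5 shows that such systems exist for every $q\ge1$. The exponent in (16) therefore cannot be increased in general.

## 4 Data-driven Regularized Approximations of Other Generalizations of BT

Proposition 2 does not depend on the form of the weights, so other variants can be treated by changing them. In this section $G$ is stable but need not be passive.

### 4.1 BT, LQGBT, and $\mathcal H_\infty$BT

Take $Z=H$ and
$$
T_-=I+\beta\,\mathcal Z_-^*\mathcal Z_-,\qquad T_+=I+\beta\,\mathcal Z_+\mathcal Z_+^* .
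$$
Here $\beta=0$ for BT, $\beta=1$ for LQGBT, and $\beta=1-\gamma^{-2}$ with $\gamma\ge1$ for $\mathcal H_\infty$BT. Then
$$
x^TQ(0)x=\min_u\big\{\|\mathcal Ox+\sqrt\beta\,\mathcal Z_+u\|^2+\|u\|^2\big\},
$$
so $Q(0)$ is the stabilizing solution of $A^TQ+QA+C^TC-\beta QBB^TQ=0$. The dual statement holds for $P(0)$.

To compute $P(t)$ and $Q(t)$, replace $\beta$ by $\beta/(1+2t)$ and divide the solutions by $1+2t$. Since $T_\pm\ge I$, these matrices are Lipschitz in $t$, and we set $\kappa=1$.

### 4.2 BST and SWBT

Take $Z=G$ and $T_-=I$, and let $T_+$ be the compression of $\mathcal{ZZ}^*$ to the positive half-line. Then $P(t)=P/(1+2t)$, where $P$ is the Lyapunov controllability Gramian. The weight $T_+$ is the positive-real weight of
$$
Z_S(s)=C(sI-A)^{-1}(PC^T+BD^T)+\tfrac12DD^T,
$$
because $Z_S+Z_S^*=GG^*$. Thus $Q(t)$ solves the BST Riccati equation with $(DD^T+2tI)^{-1}$ in place of $(DD^T)^{-1}$.

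Inequality (1) for $Z_S$ has the solution $P^{-1}$. Hence $Q(0)$ is finite, and it defines BST even when $DD^T$ is singular. We define $\kappa$ by (15) with $\Phi=GG^*$. For a square minimum-phase system with invertible $D$, SWBT gives the same ROM as BST (Zhou 1995).

For the methods of either subsection, form $\hat Z$ and its weights from the interpolant $\hat G$, and set
$$
\delta'=2\delta\,(1+\|\hat Z\|_\infty+\delta),\qquad \eta=(1+1/\tau)\delta' .
$$
Then truncate $\hat G$ using its Gramians (3) at $t=\eta$.

**Theorem 8.** *Let $G$ be stable with $\|G-\hat G\|_\infty\le\delta$. For BT, LQGBT, $\mathcal H_\infty$BT with $\gamma\ge1$, and BST, the following statements hold.*

1. *The computed characteristic values satisfy Part 2 of Proposition 2.*
2. *Under the gap, threshold, and smallness conditions of Theorem 5, the reduced matrices are within $O(\Lambda\eta^\kappa)$ of the intrusive ones in a suitable basis.*
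3. *Under the same conditions, (16) holds if the intrusive reduced state matrix is Hurwitz. This is always the case for BT and BST.*

*Proof.* We have $\|\hat Z-Z\|_\infty\le2\delta$ and $\|\hat T_\pm-T_\pm\|\le2\delta(2\|\hat Z\|_\infty+2\delta)$. So (9) holds with $\delta'$, which gives Part 1.

The Gramians converge at the rate $O(t^\kappa)$. For BST this follows from the upper bound in Appendix B applied to $Z_S$, since that bound does not use minimality. Appendix C uses only this rate and Proposition 2, so it proves Part 2 and the bound (16). For BT and BST, both balanced Gramians satisfy Lyapunov inequalities, and the gap implies stability (Pernebo and Silverman 1982). ∎

Theorem 8 does not assert that the minimum-phase property is preserved for every data set.

## 5 Analytical Examples

**Example 1: Strictly Proper Systems with Any Exponent.** Fix $q\ge1$. Let $G$ be the stable strictly proper function with
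$$
G(j\omega)+G(-j\omega)=\frac{4+\omega^2}{(1+\omega^2)^{q+1}} .
$$
Then $n=q+1$ and $G(0)=2$. The only zero of $\varphi$ is at infinity, and its order is $2q$.

Let $X$ solve (1), and put $N=-A^TX-XA\ge0$. Since $D=0$, we have $XB=C^T$ and $\varphi(\omega)=|N^{1/2}(j\omega I-A)^{-1}B|^2$. The decay of $\varphi$ forces $NA^iB=0$ for $0\le i\le q-2$, and hence $XA^{i+1}B=-A^TXA^iB$ for these $i$. All solutions therefore agree on the independent vectors $B,\dots,A^{q-1}B$. This gives $\xi_1=\dots=\xi_q=1$.

The two spectral factors $(2\pm s)/(1+s)^{q+1}$ can be written as $L_\pm(sI-A)^{-1}B$. The observability Gramians of $(L_\pm,A)$ are two different solutions of (1). Thus $Q\ne P^{-1}$ and $\xi_{q+1}<1$, so Theorem 7 applies.

**Example 2: A Notch at an Unknown Frequency.** For $1\le w\le2$, let
$$
G_w(s)=\frac{s^2+w^2}{s^2+s+w^2},\qquad A=\begin{bmatrix}-1&-w\\w&0\end{bmatrix},\quad B=-C^T=\begin{bmatrix}1\\0\end{bmatrix},\quad D=1 .
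$$
This system is positive-real with $D+D^T>0$, but it is lossless at $\omega=\pm w$. Substitution in the Riccati equations gives the stabilizing solutions
$$
P(t)=Q(t)=(\sqrt{1+t}-\sqrt t)^2I .
$$
Hence $\xi_1=\xi_2=1$ and $1-\xi_k(t)\le2\sqrt t$.

**Proposition 9.** *Assume exact samples.*

1. *Fix any $v$ distinct right interpolation points and any distinct left interpolation points in the open right half-plane. For some $w\in[1,2]$, the second characteristic value computed by the ADI-based PRBT of Zulfiqar et al. (2025) is at most $1-1/(2+\pi v)$.*
2. *With $\alpha_i=1$ and $\tau=1/2$, the algorithm of Section 3.2 gives $0\le1-\hat\xi_k\le K\rho^{v/2}$ for $k=1,2$ and all large $v$. The constants $K$ and $\rho<1$ do not depend on $w$.*

*Proof.* See Appendix E. ∎

## 6 Conclusion

For stable rational systems, PRBT and BRBT can be carried out from noisy samples on the imaginary axis without any strictness assumption. The truncated model is passive and obeys the intrusive error bound up to an explicit term. Under a gap condition, it converges to the intrusive model with an exponent fixed by the spectral zeros on the axis, and this exponent cannot be improved in general.

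The guarantees require prescribed frequencies, a prior bound on the interpolation error, and the solution of two Riccati equations of size at most $vm$. We do not claim that the square root in (14) or the factor $\Lambda$ in (16) is optimal.

## Appendix A

*Proof of Proposition 1.* On the axis, $|b|=1$ and $b'/b=-\psi<0$. Moreover, $\int_{\mathbb R}\psi=2\pi v$ and $b(\infty)=1$. So $b=-1$ at exactly $v$ points $j\omega_i$, and $b'(j\omega_i)=\psi(\omega_i)$. These are all the zeros of $1+b$, and partial fractions give
$$
\frac2{1+b(s)}=1+\sum_i\frac{\zeta_i}{s-j\omega_i}. \tag{17}
$$
The rank-one determinant and inversion formulas now yield
$$
\det(sI-S_v+\zeta L_v)=\prod_i(s+\alpha_i)^m,\qquad \hat G=Y_\infty+\sum_il_i\,(Y_i-Y_\infty).
$$
This proves Part 1. It also shows that the noise changes $\hat G$ by at most $(1+2\mathcal L)\delta_0$.

Subtracting (17) at $\lambda$ from (17) at $s$ gives
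$$
\frac1{s-\lambda}-\sum_i\frac{l_i(s)}{j\omega_i-\lambda}=\frac{1+b(s)}{(s-\lambda)(1+b(\lambda))}.
$$
Multiply by $H(\lambda)/(2\pi j)$ and integrate over $\Gamma$. By Cauchy's formula, the left side becomes $H(s)-\sum_il_i(s)H(j\omega_i)$. For $s$ on the axis and $\lambda\in\Gamma$,
$$
|1+b(s)|\le2,\qquad |s-\lambda|\ge|\operatorname{Re}\lambda|,\qquad |1+b(\lambda)|\ge1/\varrho-1 .
$$
These bounds prove (8).

For equal $\alpha_i$, put $\omega=a\cot(\theta/2)$, so that $b(j\omega)=e^{jv\theta}$. The nodes are $\theta_i=(2i-1)\pi/v$, and the formulas for $\omega_i$, $\zeta_i$, and $\varrho$ follow. Furthermore,
$$
|l_i(j\omega)|=\frac{|\cos(v\theta/2)|}{v}\,\Big|\cot\frac{\theta_i-\theta}2-\cot\frac{\theta_i}2\Big| .
$$
Therefore $\sum_i|l_i(j\omega)|\le g(\theta)+g(0)$, where
$$
g(\theta)=\frac1v\sum_i\Big|\sin\frac{v(\theta_i-\theta)}2\,\cot\frac{\theta_i-\theta}2\Big| .
$$
On each side of $\theta$ on the circle, the nearest node contributes at most $1$. The $k$-th node after it contributes at most $1/(\pi k)$. Hence $g\le2+\frac2\pi(1+\log v)\le3+\log v$. ∎

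## Appendix B

*Proof of Proposition 4.* Here $(A,B,C,D)$ realizes $Z$. It suffices to treat $Q$, since transposing $Z$ exchanges the Gramians and leaves $\varphi$ unchanged.

Take $L$ and $F$ from (F1), and let $f(s)=L(sI-A)^{-1}$. Along trajectories,
$$
2u^Ty-\frac{d}{d\theta}\big(x^TQ(0)x\big)=|Lx+Ju|^2 .
$$
Integrating this identity and using (5) gives
$$
x^T\big(Q(0)-Q(t)\big)x=\min_{u\in\mathcal H_2}\big\{\|fx+Fu\|_2^2+2t\|u\|_2^2\big\}. \tag{18}
$$

Over the ring of stable proper rational functions, $F$ has a Smith form $F=U_1[\Delta\ \ 0]U_2$ (Vidyasagar 1985). Here $U_1$, $U_2$, and their inverses are stable and proper, and $\Delta=\operatorname{diag}(d_1,\dots,d_{k_0})$. By (F1), no $d_i$ vanishes in the open right half-plane. On the axis,
$$
\varphi=\sigma_{\min}(F)^2\asymp\min_i|d_i|^2 .
$$
Thus $\varphi$ has finitely many zeros, all of even order. The number $q$ is the highest order of a zero of any $d_i$ on the extended axis.

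*Upper bound.* Let $\nu_l$ be the finite zeros of $\varphi$. For $0<h\le1$, define
$$
\chi(s)=(1+hs)^{-q}\prod_l\Big(\frac{s-j\nu_l}{s-j\nu_l+h}\Big)^q,\qquad u=-U_2^{-1}\begin{bmatrix}\chi\,\Delta^{-1}U_1^{-1}fx\\0\end{bmatrix}.
$$
The function $\chi\Delta^{-1}$ is stable and proper. Hence $u\in\mathcal H_2$ and $fx+Fu=(1-\chi)fx$. If $q=0$, then $\chi=1$ and (18) is $O(t)$.

Now let $q\ge1$ and $|x|=1$. On the axis, $|fx|^2=O(1/(1+\omega^2))$ and
$$
|1-\chi|\le q\Big(\frac{h|\omega|}{\sqrt{1+h^2\omega^2}}+\sum_l\frac h{\sqrt{(\omega-\nu_l)^2+h^2}}\Big).
$$
It follows that $\|(1-\chi)fx\|_2^2=O(h)$.

Up to a constant, $|u(j\omega)|^2$ is at most $((\omega-\nu_l)^2+h^2)^{-q}$ near $\nu_l$, and at most $\omega^{2q-2}(1+h^2\omega^2)^{-q}$ near infinity. It is bounded elsewhere. Hence $\|u\|_2^2=O(h^{1-2q})$. The choice $h=t^{1/(2q)}$ shows that (18) is $O(t^\kappa)$.

*Lower bound.* By (5), $Q(t)$ is convex in $t$. So $Q(0)-Q(t)\ge t\,(Q(0)-Q(1))$ for $t\le1$, and $Q(0)\ne Q(1)$ by (3). This settles the case $q=0$.

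Let $q\ge1$, and let $z(\omega)$ be a unit left singular vector of $F(j\omega)$ for the singular value $\sqrt{\varphi(\omega)}$. Minimizing in (18) separately at each frequency gives
$$
x^T\big(Q(0)-Q(t)\big)x\ \ge\ \frac1{2\pi}\int_{\mathbb R}\frac{2t\,|z^*f(j\omega)x|^2}{\varphi+2t}\,d\omega\ \ge\ \frac1{3\pi}\int_{\{\varphi\le t\}}|z^*f(j\omega)x|^2\,d\omega. \tag{19}
$$
The resolvent identity gives $F(1)=F(s)+(s-1)f(s)(I-A)^{-1}B$. Therefore
$$
0<\sigma_{\min}(F(1))\le\sqrt{\varphi(\omega)}+\sqrt{1+\omega^2}\;\|z^*f(j\omega)\|\,\|(I-A)^{-1}B\| .
$$
For small $t$, it follows that $\|z^*f\|^2\ge c/(1+\omega^2)$ on $\{\varphi\le t\}$, with $c>0$. For the measure $d\omega/(1+\omega^2)$, this set has measure at least a constant times $t^{1/(2q)}$. Summing (19) over an orthonormal basis shows that the trace of $Q(0)-Q(t)$ is at least a constant times $t^\kappa$. ∎

## Appendix C

*Proof of Theorem 5.* Use the realization (10) with $Z$ balanced, so that $P(0)=Q(0)=\Sigma$. All implied constants depend only on $G$, $r$, and $\tau_0$. In particular, they do not depend on the size of $A_E$.

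*Step 1: the error system.* The normalization of $E$ gives $A_E+A_E^T=-B_EB_E^T/(2\delta)\le0$. The Frobenius norm of this semidefinite matrix is at most the modulus of its trace, and hence at most $2\sum_i|\lambda_i(A_E)|$. In a Schur basis, $A_E$ and its sum with its adjoint have the same strictly upper triangular part. Therefore
$$
\|A_E\|\le3\sum_i|\lambda_i(A_E)|=O(\Lambda),
$$
because the poles of $E$, with multiplicity, lie among those of $G$ and $\hat G$. The two Lyapunov equations of $E$ give $\|B_E\|^2,\|C_E\|^2\le4\delta\|A_E\|$.

*Step 2: the product of the Gramians.* Let $e$ be the larger of $\|\Sigma-P(2\eta)\|$ and $\|\Sigma-Q(2\eta)\|$. By Proposition 4, $e=O(\eta^\kappa)$.

By Proposition 2, the matrix $\operatorname{blkdiag}(\Sigma,\tau I)-\hat P$ is positive semidefinite, and its diagonal blocks have norms at most $e$ and $\tau$. Hence
$$
\|\hat P_{11}-\Sigma\|\le e,\qquad \|\hat P_{12}\|\le\sqrt{\tau e},\qquad \|\hat P_{22}\|\le\tau .
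$$
The same bounds hold for $\hat Q$. Consequently,
$$
\Xi:=\hat P\hat Q=\begin{bmatrix}\Sigma^2+O(e)&O(\sqrt e)\\O(\sqrt e)&\Xi_{22}\end{bmatrix},\qquad \|\Xi_{22}\|\le\tau_0^2+\tau_0e .
$$

*Step 3: the spectral projector.* Fix $c$ with $\max(\tau_0,\xi_{r+1})<c<\xi_r$. Let $|\lambda|=c^2$, and let $e$ be small. Then $(\lambda I-\Xi_{22})^{-1}=O(1)$, and the corresponding Schur complement in $\lambda I-\Xi$ is $\lambda I-\Sigma^2+O(e)$. Block inversion gives
$$
(\lambda I-\Xi)^{-1}=\begin{bmatrix}(\lambda I-\Sigma^2)^{-1}+O(e)&O(\sqrt e)\\O(\sqrt e)&(\lambda I-\Xi_{22})^{-1}+O(e)\end{bmatrix}.
$$
Integrating over the circle, we find that the projector for the eigenvalues outside it is
$$
\Pi=\begin{bmatrix}\operatorname{blkdiag}(I_r,0)+O(e)&O(\sqrt e)\\O(\sqrt e)&O(e)\end{bmatrix}.
$$
For small $e$, it lies at distance less than $1$ from a projector of rank $r$, so it has rank $r$. Hence $\hat\xi_r>c>\hat\xi_{r+1}$, and the algorithm keeps $r$ states.

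*Step 4: the reduced matrices.* Let $U$ consist of the first $r$ columns of the identity. Put $V=\Pi U$ and $W^T=(U^T\Pi U)^{-1}U^T\Pi$. Then $W^TV=I$ and $VW^T=\Pi$. Both $V$ and $W$ differ from $U$ by $O(e)$ in the upper block and by $O(\sqrt e)$ in the lower block. Projecting (10) gives
$$
A_r+O\big(e+e\|A_E\|\big),\qquad B_r+O\big(e+\sqrt e\,\|B_E\|\big),\qquad C_r+O\big(e+\sqrt e\,\|C_E\|\big),
$$
where $(A_r,B_r,C_r)$ is the intrusive truncation.

By Step 1, $\sqrt e\,\|B_E\|\le\delta+e\|A_E\|$, and likewise for $C_E$. Since $\delta\le\eta$, all three perturbations are $O(\Lambda\eta^\kappa)$. The feedthrough and the scaling in (2) contribute a further $O(\eta)$.

By (F2), $A_r$ is Hurwitz. Near such a realization, the transfer function is a Lipschitz function of the four matrices in the $\mathcal H_\infty$ norm. This proves (16). ∎

## Appendix D

*Proof of Theorem 7.* Let $G$ be balanced, with $P(0)=Q(0)=\Sigma$. Write $\xi=\xi_n<1$, and let $e_n$ be the last unit vector. With $L$ from (F1), set
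$$
N=-A^T\Sigma-\Sigma A=L^TL,\qquad N'=-A\Sigma-\Sigma A^T\ge0 .
$$

*Step 1: the function $(1+\omega^2)|L(j\omega I-A)^{-1}e_n|^2$ has no zero on the extended axis.* The argument adapts the stability proof of Pernebo and Silverman (1982).

Suppose that $Lx=0$ for $x=(j\omega I-A)^{-1}e_n$, and put $z=\Sigma x$. Since $Nx=0$ and $Ax=j\omega x-e_n$, we have $A^Tz=\xi e_n-j\omega z$. Direct computation gives
$$
0=x^*Nx=2\xi\operatorname{Re}x_n,\qquad z^*N'z=-2\xi^3\operatorname{Re}x_n .
$$
Thus $N'z=0$, which reads $(j\omega I-A)\Sigma z=\xi^2e_n$. Hence $\Sigma^2x=\xi^2x$. As $\xi$ is simple, $x$ is a nonzero multiple of $e_n$, and so $Le_n=0$. A zero at infinity also means $Le_n=0$.

If $Le_n=0$, then $A_{nn}=0$, and therefore $Ne_n=N'e_n=0$. These two equations give $\Sigma^2Ae_n=\xi^2Ae_n$. Hence $Ae_n=A_{nn}e_n=0$, which contradicts the stability of $A$.

*Step 2: the last characteristic value.* Let $\Delta_P=\Sigma-P(t)\ge0$ and $\Delta_Q=\Sigma-Q(t)\ge0$. Both are $O(t^\kappa)$. First-order perturbation of the simple eigenvalue $\xi^2$ gives
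$$
\xi_n(t)^2=\xi^2-\xi\,(\Delta_P+\Delta_Q)_{nn}+O(t^{2\kappa}).
$$
By Step 1 and (19) with $x=e_n$, the entry $(\Delta_Q)_{nn}$ is at least a constant times $t^\kappa$. Thus $\xi-\xi_n(t)\asymp t^\kappa$.

*Step 3: the static gain of the ROM.* We use the sign symmetry of scalar balanced systems (Ober 1991). There is an invertible symmetric matrix $S$ with $A^TS=SA$ and $C^T=SB$. Then $Q(t)=SP(t)S$, so $X=P(t)S$ satisfies $X^2=P(t)Q(t)$.

Let $t>0$ be small. Multiplying the Riccati equation for $P(t)$ on the right by $S$ gives
$$
AX+XA+\frac{(I-X)BC(I-X)}{2(D+t)}=0 .
$$
Strict passivity gives $\xi_1(t)<1$, so $Y=(I+X)(I-X)^{-1}$ is defined. The last equation is equivalent to
$$
A-\frac{BC}{D+t}=YAY .
$$
Taking determinants yields $G(0)+t=(D+t)(\det Y)^2$.

In coordinates balanced for $G^{(t)}$, the matrix $X$ commutes with the diagonal matrix $X^2$. It is therefore block diagonal, with last entry $x(t)=\pm\xi_n(t)$. The same determinant identity then holds for the leading $r\times r$ blocks. Dividing the two identities gives
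$$
G^{(t)}_r(0)=(G(0)+t)\Big(\frac{1-x(t)}{1+x(t)}\Big)^2 .
$$
In fixed coordinates, $P(t)S$ and the spectral projector are continuous at $t=0$. So the sign of $x(t)$ is constant for small $t$, and the formula extends to $t=0$.

The squared quotient has nonzero derivative with respect to $x$ on $(-1,1)$. Since $G(0)>0$ and $\kappa\le1/2$, Step 2 gives $|G_r^{(t)}(0)-G_r(0)|\asymp t^\kappa$.

Take $t=2\delta_0$. The samples of $G+\delta_0$ are admissible data for both $G$ and $G^{(t)}$. Any model returned on these data differs from one of the two ROMs by at least half their distance. ∎

## Appendix E

*Proof of Proposition 9.* Let $\sigma_i$ be the right interpolation points, and let $\hat V$ have the columns $(\sigma_iI-A)^{-1}B$. With $R=D+D^T$, the ADI Gramian of Zulfiqar et al. (2025, Section 3.2) is $\tilde P=\hat VT_vQ_v^{-1}T_v^*\hat V^*$. In the scalar case,
$$
T_v=\operatorname{diag}\Big(\frac{\sqrt R}{R+H(\sigma_i)}\Big),\qquad [Q_v]_{ik}=\frac{1-\bar c_ic_k}{\bar\sigma_i+\sigma_k},\qquad c_i=\frac{H(\sigma_i)}{R+H(\sigma_i)} .
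$$
Multiplying out gives $\tilde P=\hat V\Omega^{-1}\hat V^*$, where
$$
\Omega_{ik}=\frac{\overline{G_w(\sigma_i)}+G_w(\sigma_k)}{\bar\sigma_i+\sigma_k}.
$$
For $u(\theta)=\sum_ia_ie^{\sigma_i\theta}$ on $\theta<0$, we have $\mathcal Ru=\hat Va$ and $\langle T_-u,u\rangle=a^*\Omega a$. Hence
$$
x^*\tilde Px=\max_{a\ne0}\frac{|x^*\mathcal Ru|^2}{\langle T_-u,u\rangle}. \tag{20}
$$
This is the Galerkin property of ADI described by Massoudi et al. (2017). It implies $\tilde P\le P(0)=I$. Dually, $\tilde Q\le I$.

Put $f(s)=\sum_ia_i/(s+\sigma_i)$ and $g=\sqrt2\,G_wf$. Since $\operatorname{Re}G_w=|G_w|^2$ on the axis, $\langle T_-u,u\rangle=\|g\|_2^2$.

The function $b_0=2G_w-1$ is inner. The entries $h_1,h_2$ of $\sqrt2\,(sI-A)^{-1}B$ form an orthonormal basis of $\mathcal H_2\ominus b_0\mathcal H_2$. Therefore
$$
\langle g,h_i\rangle=\langle f,h_i\rangle/\sqrt2=(\mathcal Ru)_i .
$$
Since $|h_1(jw)|^2+|h_2(jw)|^2=4$, there is a unit vector $x$ such that $h=x_1h_1+x_2h_2$ satisfies $h(jw)=2$. By (20),
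$$
x^*\tilde Px=1-\min_a\|h-g\|_2^2 .
$$

Every $g$ vanishes at $jw$. Both $g$ and $h$ lie in the space of strictly proper functions with denominator $(s^2+s+w^2)\prod_i(s+\sigma_i)$. The Takenaka–Malmquist orthonormal basis of this space shows that evaluation at $jw$ has squared norm $4+\psi_\sigma(w)$, where
$$
\psi_\sigma(w)=\sum_i\frac{2\operatorname{Re}\sigma_i}{|jw+\sigma_i|^2}.
$$
Consequently $\|h-g\|_2^2\ge4/(4+\psi_\sigma(w))$.

Since $\int_{\mathbb R}\psi_\sigma=2\pi v$, some $w\in[1,2]$ has $\psi_\sigma(w)\le2\pi v$. For this $w$,
$$
\lambda_{\min}(\tilde P\tilde Q)\le\lambda_{\min}(\tilde P)\le1-\frac2{2+\pi v}.
$$
Taking square roots proves Part 1.

The poles of all the systems $G_w$ lie in one compact subset of the open left half-plane. One contour $\Gamma$ and one bound $M$ therefore serve the whole family, and $\eta=3\delta=O(\rho^v)$ uniformly in $w$. For large $v$ we have $\xi_k(2\eta)>1/2$, and (13) gives $0\le1-\hat\xi_k\le2\sqrt{2\eta}$. This proves Part 2. ∎
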